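# Fractional-Step Bundle Methods With (Nearly) Optimal Oracle Complexity for Monotone Convex Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $h(f_1(x),\dots,f_m(x))$ over a closed convex subset of the Euclidean unit ball. Each convex $f_i$ has its own first-order oracle, and $h$ is any known convex nondecreasing function that is 1-Lipschitz in the maximum norm. Only oracle calls are counted, and master problems are solved exactly. For 1-Lipschitz components, standard methods need $O(m/\varepsilon^2)$ calls, and better bounds were known for particular choices of $h$. We give a randomized bundle method, whose answer is always correct, that needs $O(m(\ln m/\varepsilon)^{2/3}+\varepsilon^{-2})$ expected calls for every such $h$. For components with 1-Lipschitz gradients it needs $O(m\varepsilon^{-1/3}+\sqrt{m/\varepsilon})$ expected calls up to logarithmic factors, which appears to be new even when $h$ is the maximum. A deterministic method needs $O(m/\varepsilon+\varepsilon^{-2})$ calls for 1-Lipschitz components. By known lower bounds, in high dimension and in the worst case over $h$, the first two estimates are optimal up to logarithmic factors and the third up to a constant.

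**Keywords**: *Nonsmooth optimization, bundle methods, composite functions, oracle complexity*

## 1 Introduction

The subject of this paper is the problem

$$F^*=\min\{\,F(x)=h(f_1(x),\dots,f_m(x))\;:\;x\in X\,\},\tag{1}$$

where $m\ge2$ and $X\subset\mathbb R^n$ is closed, convex, and within Euclidean distance $D$ of a given $x_0\in X$. Each *component* $f_i:\mathbb R^n\to\mathbb R$ is convex and is a black box: one *call* at $x\in X$ returns $f_i(x)$ and a subgradient $g_i(x)$, which depends only on $i$ and $x$. The *outer function* $h:\mathbb R^m\to\mathbb R$ is known, convex and nondecreasing. It is normalized so that $h(v+t\mathbf 1)\le h(v)+t$ for $t\ge0$.

The average and the maximum are the simplest outer functions. Others are $h(v)=\max\{\langle p,v\rangle:p\in P\}$ for an arbitrary closed set $P$ of probability vectors, as in distributionally robust optimization, and all convex risk measures on $m$ scenarios.

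We count the calls needed to find $x\in X$ with $F(x)\le F^*+\varepsilon$. Convex problems with explicit data (*master problems*) are solved exactly and are not charged. We consider two classes of components, with known constants:

- **(L)** $\|g_i(x)\|\le L$ on $X$, in which case we set $R=LD/\varepsilon$;
- **(S)** $\nabla f_i$ is $M$-Lipschitz on $\mathbb R^n$, in which case we set $R=MD^2/\varepsilon$.

Throughout, $R\ge1$, $\mu=1+\ln m$, and the constants in $O(\cdot)$ are absolute.

Bundle methods solve (1) in $O(R^2)$ iterations under (L) [10, 17], and they can be adapted to the composite structure [21]. Under (S), accelerated methods that keep $h$ in the master problem need $O(\sqrt R)$ iterations [12, 16]. Each iteration calls all $m$ oracles, because the weight that $h$ gives to one component depends on the values of all the others. For general $h$ we know of no published dimension-free estimate better than the resulting $O(mR^2)$ and $O(m\sqrt R)$.

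More is known for special outer functions. Averages are studied in [23]. For the maximum under (L), Carmon, Jambulapati, Jin and Sidford [7] showed that the coefficient of $m$ is of order $R^{2/3}$ for randomized methods. Asi et al. [3] then obtained $\tilde O(mR^{2/3}+R^2)$, where the tilde hides logarithms. Carmon and Hausler [6] extended this bound to group and $f$-divergence ambiguity sets; see also [14] for a recent sampling method for the maximum. When the components are both 1-Lipschitz and 1-smooth, the maximum can be minimized on the unit ball with $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ calls [8] or $\tilde O(m\varepsilon^{-2/3}+\sqrt m/\varepsilon)$ calls [7]. The methods of [3, 6, 7, 8] sample from a softmax or a related separable reformulation of $h$, which a general outer function does not offer.

We show that no such structure is needed. The estimates are as follows.

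| Components, method | Earlier, general $h$ | This paper, every $h$ | Lower bound, worst $h$ |
|---|---|---|---|
| (L), randomized | $mR^2$ | $m(\mu R)^{2/3}+R^2$ | $mR^{2/3}+R^2$ |
| (S), randomized | $m\sqrt R$ | $\big(m(\mu R)^{1/3}+\sqrt{mR}\big)\ln(2\mu R)$ | $mR^{1/3}+\sqrt{mR}$ |
| (L), deterministic | $mR^2$ | $mR+R^2$ | $mR+R^2$ |

The lower bounds are known results and hold in high dimension. Our randomized estimates concern the expected number of calls, and the answer is always correct. The same estimates hold for convex feasibility problems that are monotone in the $f_i$, without any constraint qualification.

Our starting point is the bundle method of Astorino, Frangioni, Fuduli and Gorgone [4]. They allow the center to move by a *fractional step* towards the trial point, bound the function at the new center by an *upper model*, and measure progress at all iterations with *one merit function*. With their linear upper model, a step of length zero or one is always optimal. When there are many components, short fractional steps become very useful: they make the next center predictable, so that a single round of calls describes all the components there, even before the trial point is known exactly.

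Section 2 reduces (1) to a feasibility problem and describes the effect of a fractional step. Section 3 introduces the merit function. Section 4 presents the randomized algorithm and the solution of its subproblem (§4.1). Section 5 proves convergence, derives the efficiency estimates (§5.1) and treats other norms (§5.2). Section 6 gives the deterministic method, and Section 7 concludes.

## 2 Motivation

Write $f=(f_1,\dots,f_m)$. The *linearization* of $f_i$ at $x$ is $\ell(y)=f_i(x)+\langle g_i(x),y-x\rangle$, and a *cut* of $f_i$ is a convex combination of linearizations. In both classes, the linearization at $x$ satisfies

$$0\le f_i(y)-\ell(y)\le H\|y-x\|^{1+\nu}\qquad(y\in X),\tag{2}$$

with $(\nu,H)=(0,2L)$ under (L) and $(\nu,H)=(1,M/2)$ under (S). We always begin by computing the linearizations $\ell_i^0$ at $x_0$. Their error on $X$ is at most $\Delta_0=HD^{1+\nu}$.

It is convenient to replace $h$ by a set. Let $Z\subseteq X\times\mathbb R^m$ be known, closed, convex and *monotone*, meaning that $(x,v)\in Z$ and $v'\le v$ imply $(x,v')\in Z$. Consider the problem

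$$\text{find }x\text{ such that }(x,f(x))\in Z.\tag{3}$$

An *$\varepsilon$-solution* is a point $z=(x,v)\in Z$ with $f(x)\le v+\varepsilon\mathbf 1$. To *solve* (3) *with tolerance* $\varepsilon$ is to return an $\varepsilon$-solution or to establish that (3) is infeasible.

**Lemma 1** *Suppose that* (3) *can be solved with tolerance $\varepsilon$, for every $Z$, in $N(\varepsilon)$ (expected) calls. Then* (1) *can be solved to accuracy $\varepsilon$ in $m+\sum_jN(\Delta_j/3)$ (expected) calls, where $\Delta_j=(2/3)^j\Delta_0$ and the sum runs over the $j\ge0$ with $\Delta_j>\varepsilon$.*

**Proof.** We maintain a lower bound $l\le F^*$ and a point of value at most $l+\Delta_j$. For $j=0$, both come from minimizing $h(\ell_1^0,\dots,\ell_m^0)$ on $X$. Now solve (3) for $Z=X\times\{v:h(v)\le l+\Delta_j/3\}$ with tolerance $\Delta_j/3$. Infeasibility lets us raise $l$ by $\Delta_j/3$. Otherwise we obtain a point of value at most $l+2\Delta_j/3$. ■

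For all the bounds $N$ in this paper, the sum is dominated by a geometric series and is $O(N(\varepsilon))$. We therefore concentrate on (3).

A *bundle* $\mathcal B$ consists of a finite set $\mathcal B_i\ni\ell_i^0$ of cuts for each component. It defines the compact convex set

$$Z_{\mathcal B}=\{\,(x,v)\in Z\;:\;\ell(x)\le v_i\le\ell_i^0(x)+\Delta_0\ \text{ for all }i\text{ and }\ell\in\mathcal B_i\,\}.$$

This set contains $(x,f(x))$ for every solution $x$ of (3). *All our algorithms stop and report infeasibility as soon as $Z_{\mathcal B}$ is empty.* Every point of $Z_{\mathcal B}$ is a $\Delta_0$-solution.

One might try to minimize $\max_i(f_i(x)-v_i)$ on $Z_{\mathcal B}$ by the method of [3]. However, the variables $v$ enlarge the diameter by a factor $\sqrt m$, which turns the term $R^2$ back into $mR^2$. We will arrange matters so that sampling concerns $x$ alone, while $v$ is handled exactly by the master problem.

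We keep a center $\bar z=(\bar x,\bar v)\in Z$ and a positive integer $k$. Put $\lambda=1/(k+1)$ and $x(\lambda)=\bar x+\lambda(x-\bar x)$. A *fractional step* towards $z=(x,v)\in Z$ is

$$\bar z_+=\bar z+\lambda(z-\bar z),\qquad k_+=k+1.\tag{4}$$

The linear upper model of [4] bounds $f_i(x(\lambda))$ by $(1-\lambda)f_i(\bar x)+\lambda f_i(x)$. The bound becomes exact when $f_i(x)$ is replaced by

$$f_i^\lambda(x)=(k+1)f_i(x(\lambda))-kf_i(\bar x).$$

This is a convex function of $x$. Up to scaling and a constant it is the contracted objective of [11]. Similarly, for a cut $\ell$ of $f_i$ let

$$\ell^\lambda(x)=(k+1)\ell(x(\lambda))-kf_i(\bar x)=\ell(x)-k\,[f_i(\bar x)-\ell(\bar x)].\tag{5}$$

The superscript always refers to the current center and the current $k$.

**Lemma 2** *Let $\ell$ be a cut of $f_i$.*

*i) On $X$ one has $\ell^\lambda\le f_i^\lambda$ and $\ell^\lambda\le\ell$.*

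*ii) If $\ell$ is the linearization at $x(\lambda)$, then $f_i^\lambda(y)-\ell^\lambda(y)\le H\lambda^\nu\|y-x\|^{1+\nu}$ for $y\in X$.*

*iii) The step* (4) *adds exactly $f_i^\lambda(x)-v_i$ to the quantity $k\,[f_i(\bar x)-\bar v_i]$.*

*iv) The step* (4) *changes $\ell^\lambda$ by a constant, and lowers it by at most $f_i^\lambda(x)-\ell^\lambda(x)$.*

*In iii) and iv), $f_i^\lambda(x)$ and $\ell^\lambda(x)$ are evaluated before the step.*

**Proof.** Part i) follows from the two expressions in (5). Part ii) follows from (2), since $y(\lambda)-x(\lambda)=\lambda(y-x)$. Part iii) restates the definition of $f_i^\lambda$. For iv), after the step (5) gives the function

$$\ell-(k+1)\,[f_i(x(\lambda))-\ell(x(\lambda))]=\ell-[f_i^\lambda(x)-\ell^\lambda(x)],$$

and $\ell\ge\ell^\lambda$. ■

By iii), we must keep the sum of the violations $f_i^\lambda(x)-v_i$ small for every $i$. By iv), a cut that is nearly tight at the trial point survives the step almost intact.

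## 3 The merit function

Let $\omega(x)=\frac12\|x-x_0\|^2$, so that $0\le\omega\le D^2/2$ on $X$. We repeatedly use the following consequence of strong convexity. If $J(z)-A\,\omega(x)$ is convex and $z'$ minimizes $J$ on a convex set, then on that set

$$J(z)\ge J(z')+\tfrac A2\|x-x'\|^2.\tag{6}$$

For a nonnegative vector $\beta$ we write $|\beta|=\sum_i\beta_i$.

Fix positive parameters $Q$, $\rho$ and $\delta$. Besides the center and the bundle, we keep:

- a probability vector $p$, and multipliers $\beta$ with $0\le\beta_i\le Qp_i$;
- for each $i$, an aggregate cut $\ell_i\in\operatorname{conv}\mathcal B_i$;
- an affine function $\Lambda$ that is nonpositive on $Z_{\mathcal B}$.

The merit function is

$$\zeta=\min\Big\{\,\mathcal L(z)=\omega(x)+\Lambda(z)+\sum_i\beta_i\big(\ell_i^\lambda(x)-v_i\big)\;:\;z\in Z_{\mathcal B}\Big\}.\tag{7}$$

On $Z_{\mathcal B}$ we have $\ell_i^\lambda(x)\le\ell_i(x)\le v_i$. Hence, as long as $Z_{\mathcal B}$ is nonempty,

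$$\zeta\le D^2/2.\tag{8}$$

Progress will be measured by the *increase* of $\zeta$, as in level methods with a fixed prox-center [5].

Let $\tilde z=(\tilde x,\tilde v)$ solve (7). Compute the linearizations $c_i$ of all the components at $\tilde x(\lambda)$, the predicted next center, and add them to the bundle. The trial point comes from the *stabilized problem* of minimizing on $Z_{\mathcal B}$ the function

$$\Phi(z)=\omega(x)+\Lambda(z)+\sum_i\beta_i\big(f_i^\lambda(x)-v_i\big)+\sum_i(Qp_i-\beta_i)\big[c_i^\lambda(x)-v_i+\rho\big]_+,\tag{9}$$

where $[t]_+=\max\{t,0\}$. The only black-box part of $\Phi$ is $\sum_i\beta_if_i^\lambda(x)$, a sum with known weights that does not involve $v$.

The last sum in (9) is explicit. Its role is to let $\beta_i$ grow, but only when component $i$ is within $\rho$ of being active. Taking $\beta=Qp$ from the outset could make the initial merit as low as $-Q\Delta_0$, which would ruin the estimates.

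**Definition 3** *A certified solution of* (9) *is a point $z\in Z_{\mathcal B}$ together with a cut $a_i$ of each $f_i$ such that*

$$\Phi(z)\le\min\{\Phi_a(z'):z'\in Z_{\mathcal B}\}+\delta,\tag{10}$$

*where $\Phi_a$ is obtained from $\Phi$ by replacing each $f_i^\lambda$ with $a_i^\lambda$.*

By the minimax theorem, there are $\gamma_i\in[0,Qp_i-\beta_i]$ such that the minimum in (10) is unchanged when the last sum of $\Phi_a$ is replaced by $\sum_i\gamma_i(c_i^\lambda(x)-v_i+\rho)$. *Aggregation* consists in adding the $a_i$ to the bundle and replacing $(\beta_i,\ell_i)$ by

$$\beta_i'=\beta_i+\gamma_i,\qquad\ell_i'=(\beta_ia_i+\gamma_ic_i)/\beta_i'.\tag{11}$$

If $\beta_i'=0$ we leave $\ell_i$ unchanged. The center will move if the prediction was accurate, in the sense that

$$f_i^\lambda(x)-c_i^\lambda(x)\le\rho\qquad\text{for all }i.\tag{12}$$

Finally, denote the violations at the trial point and their mean by

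$$e_i=[f_i^\lambda(x)-v_i]_+,\qquad\bar e=\sum_ip_ie_i.$$

**Lemma 4** *Let $(z,a)$ be a certified solution.*

*i) After aggregation, the merit is at least $\zeta+\frac12\|x-\tilde x\|^2-\delta-\rho|\gamma|$.*

*ii) If* (12) *holds, then $e_i\le\rho$ for all $i$. Moreover, after aggregation and the step* (4), *the merit is at least $\zeta+Q\bar e-2\delta-2\rho|\gamma|$.*

**Proof.** Let $\mathcal L'$ be the function in (7) after aggregation. Before the $a_i$ are added to the bundle, the choice of $\gamma$ gives $\min\mathcal L'=\min\Phi_a-\rho|\gamma|$. Adding cuts cannot lower the minimum. So by (10) the new merit satisfies

$$\zeta'\ge\Phi(z)-\delta-\rho|\gamma|.\tag{13}$$

Next,

$$\Phi(z)-\mathcal L(z)=\sum_i\beta_i\big(f_i^\lambda(x)-\ell_i^\lambda(x)\big)+\sum_i(Qp_i-\beta_i)\big[c_i^\lambda(x)-v_i+\rho\big]_+\ge0,\tag{14}$$

and $\mathcal L(z)\ge\zeta+\frac12\|x-\tilde x\|^2$ by (6). This proves i).

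Assume (12). Since $c_i^\lambda(x)\le c_i(x)\le v_i$, we have $e_i\le\rho$. Condition (12) also gives $[c_i^\lambda(x)-v_i+\rho]_+\ge e_i$. Furthermore $\ell_i^\lambda(x)\le\min\{v_i,f_i^\lambda(x)\}$, so $f_i^\lambda(x)-\ell_i^\lambda(x)\ge e_i$. Hence (14) is at least $Q\bar e$, and (13) yields

$$\zeta'\ge\zeta+Q\bar e-\delta-\rho|\gamma|.$$

By Lemma 2 iv) and (11), the step lowers $\mathcal L'$ by at most

$$\sum_i\beta_i\big(f_i^\lambda(x)-a_i^\lambda(x)\big)+\sum_i\gamma_i\big(f_i^\lambda(x)-c_i^\lambda(x)\big).$$

The first sum equals $\Phi(z)-\Phi_a(z)$, which is at most $\delta$ by (10). The second is at most $\rho|\gamma|$ by (12). ■

## 4 The algorithm

We describe one *stage*, which turns a $2\varepsilon$-solution into an $\varepsilon$-solution, for $0<\varepsilon\le\Delta_0$. Its parameters are

$$K=\Big\lceil\Big(\frac{5\mu\Delta_0}{\varepsilon}\Big)^{\frac2{3+3\nu}}\Big\rceil,\qquad\rho=\frac{K\varepsilon}{5\mu},\qquad Q=\frac{5D^2}{2K\varepsilon},\qquad\delta=\frac{D^2}{12K}.\tag{15}$$

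> **0.** Let $\bar z$ be a $2\varepsilon$-solution, and evaluate $f(\bar x)$. Set $k=K$, $\Lambda=0$, and $p_i=1/m$, $\beta_i=0$, $\ell_i=\ell_i^0$ for all $i$.
>
> **1.** Solve (7) for $\tilde z$. Add the linearizations $c_i$ at $\tilde x(\lambda)$ to the bundle.
>
> **2.** Find a certified solution $(z,a)$ of (9), and aggregate by (11).
>
> **3.** Evaluate $f(x(\lambda))$. If (12) fails, go to 1 (*null step*).
>
> **4.** Compute the $e_i$ and $\bar e$, and take the step (4) (*serious step*).
>
> **5.** With $\theta=1/(1+\bar e/(4\rho))$, add to $\Lambda$ the affine function $(y,u)\mapsto(1-\theta)\sum_i\beta_i(\ell_i(y)-u_i)$. Then replace $\beta_i$ by $\theta\beta_i$ and $p_i$ by $\theta p_i(1+e_i/(4\rho))$.
>
> **6.** If $k=4K$, return $\bar z$. Otherwise go to 1.

Some remarks are in order.

- A serious step is declared when the prediction was accurate. No descent test is involved, and the stepsize is always of order $1/K$.
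- Step 5 is a multiplicative reweighting of the violated components [2, 9]. It keeps $p$ a probability vector and preserves both $\beta\le Qp$ and $\Lambda\le0$ on $Z_{\mathcal B}$. It does not decrease $\zeta$, because $\ell_i\ge\ell_i^\lambda$.
- Alternating full evaluations with a sampled local solve is the pattern of ball acceleration [3, 7], where the exponent $2/3$ also arises. Here no ball constraint is imposed and no gradient of $h$ is estimated.
- Randomization is confined to Step 2. Its output is verified, so the analysis of the outer loop is deterministic.

### 4.1 Finding a certified solution

During Step 2 the set $Z_{\mathcal B}$ is held fixed. Write

$$\Phi(z)=\chi(z)+\sum_i\beta_if_i^\lambda(x),$$

where $\chi$ is explicit and continuous, and $\chi-\omega$ is convex. If $\beta=0$, then (9) is a master problem and we can take $a_i=c_i$. So assume $0<|\beta|\le Q$.

Under (L) we use stochastic dual averaging [19]. Its lower model gives the components random weights, whereas (10) requires the exact weights $\beta_i$. A second round of sampling corrects this.

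**Lemma 5** *Under* (L), *a certified solution can be found in $O(m+Q^2L^2/\delta)$ expected calls.*

**Proof.** Put $G=QL$ and $T=\lceil28G^2/\delta\rceil$. Let $A_t=t(t+1)/2$ and $w_t=t/A_T$. For an affine function $U$ of $x$, let $\sigma(U)$ be the minimum of $\chi+U$ on $Z_{\mathcal B}$.

Given a point $z_t=(x_t,v_t)$, let $u_{i,t}=\ell^\lambda$, where $\ell$ is the linearization of $f_i$ at $x_t(\lambda)$. This function costs one call. It minorizes $f_i^\lambda$, is exact at $x_t$, and has slope of norm at most $L$.

*First round.* For $t=1,\dots,T$, let $z_t$ minimize

$$J_t=A_t\chi+|\beta|\sum_{s<t}s\,u_{i_s,s}$$

on $Z_{\mathcal B}$, and then draw $i_t$ with probabilities $\beta_i/|\beta|$. Let $V_t$ be the minimum of $J_t+t|\beta|u_{i_t,t}$, with $V_0=0$. By (6),

$$V_t\ge J_t(z_t)+t|\beta|u_{i_t,t}(x_t)-\frac{t^2G^2}{2A_t}\ge V_{t-1}+t\big[\chi(z_t)+|\beta|f_{i_t}^\lambda(x_t)\big]-G^2.$$

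The bracket has conditional expectation $\Phi(z_t)$. Set $z=\sum_tw_tz_t$ and $U=|\beta|\sum_tw_tu_{i_t,t}$, so that $\sigma(U)=V_T/A_T$. Summing over $t$ and using convexity gives

$$\mathbb E\,[\Phi(z)-\sigma(U)]\le2G^2/T.\tag{16}$$

*Second round.* For each $i$, draw $T_i=\lfloor T\beta_i/|\beta|\rfloor+1$ independent indices $t$ with probabilities $w_t$. Let $a_i$ be the average of the linearizations of $f_i$ at the corresponding points $x_t(\lambda)$. Put $U'=\sum_i\beta_ia_i^\lambda$, so that $\min\Phi_a=\sigma(U')$.

With $\bar U=\sum_{t,i}w_t\beta_iu_{i,t}$, write $U'-U=(\bar U-U)+(U'-\bar U)$. This is a sum of martingale differences, one for each draw. Their slopes have norm at most $2Gw_t$ in the first round and $2L\beta_i/T_i$ in the second. Since $\sum_tw_t^2\le4/(3T)$, the slope $\xi$ of $U'-U$ satisfies

$$\mathbb E\|\xi\|^2\le4G^2\sum_tw_t^2+4L^2\sum_i\beta_i^2/T_i\le10G^2/T.\tag{17}$$

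Let $z^\circ$ be a fixed minimizer of $\Phi$, and let $z_U$ minimize $\chi+U$. By (6),

$$\begin{aligned}\sigma(U')&\ge\sigma(U)+(U'-U)(x_U)-\tfrac12\|\xi\|^2\\&\ge\sigma(U)+(U'-U)(x^\circ)-\|\xi\|^2-\tfrac12\|x_U-x^\circ\|^2.\end{aligned}$$

The term $(U'-U)(x^\circ)$ has mean zero. Using (6) again, and then (16),

$$\tfrac12\mathbb E\|x_U-x^\circ\|^2\le\mathbb E\,[\chi(z^\circ)+U(x^\circ)-\sigma(U)]\le\Phi(z^\circ)-\mathbb E\,\sigma(U)\le2G^2/T.$$

Altogether,

$$\mathbb E\,[\Phi(z)-\sigma(U')]\le14G^2/T\le\delta/2.$$

This gap is nonnegative, so (10) holds with probability at least $1/2$. It can be checked with $m$ calls. We repeat the trial until it succeeds, and each trial costs at most $2T+2m$ calls. ■

Under (S) we use the following result of Allen-Zhu [1]. Let $\psi$ be proper, closed and 1-strongly convex, and let $\varphi_1,\dots,\varphi_N$ be convex with $S'$-Lipschitz gradients. Starting from a point with optimality gap at most $\Delta$, his method minimizes $\psi+\frac1N\sum_j\varphi_j$ to expected gap $\delta'$. It uses $O((N+\sqrt{NS'})\ln(2+\Delta/\delta'))$ gradients of individual $\varphi_j$ and proximal steps on $\psi$.

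**Lemma 6** *Under* (S), *with $S=QM/K$, a certified solution can be found in $O((m+\sqrt{mS})\ln(2K))$ expected calls.*

**Proof.** The gradient of $f_i^\lambda$ is $\lambda M$-Lipschitz, and $\lambda\le1/K$. So the gradient of $\sum_i\beta_if_i^\lambda$ is $S$-Lipschitz. By (15), $S=5\Delta_0/(K^2\varepsilon)\le K$.

Split each nonzero term $\beta_if_i^\lambda$ into $\lceil m\beta_i/Q\rceil$ equal parts, and pad with zero functions. This writes the sum as an average of $2m$ convex functions with $2S$-Lipschitz gradients.

Take $\psi(x)=\min\{\chi(x,v):(x,v)\in Z_{\mathcal B}\}$, and start from a minimizer of $\chi+\sum_i\beta_ic_i^\lambda$, whose gap is at most $2SD^2$. Apply [1] with $\delta'=\delta/(2+2S)$, noting that $2SD^2/\delta'\le96K^3$. Within the stated number of calls we obtain $z$ such that, with probability at least $1/2$,

$$\Phi(z)-\min\Phi\le\delta/(1+S).$$

Let $a_i$ be the linearization of $f_i$ at $x(\lambda)$, let $z'$ minimize $\Phi_a$, and put $t=1/(1+S)$. We have $\Phi_a(z)=\Phi(z)$. Smoothness and strong convexity give

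$$\min\Phi\le\Phi(z+t(z'-z))\le\Phi(z)-t\,[\Phi(z)-\Phi_a(z')]+\tfrac12\big(St^2-t(1-t)\big)\|x'-x\|^2.$$

The last term vanishes, so (10) holds with probability at least $1/2$. As before, we check it and repeat if necessary. ■

## 5 The convergence proof

Lemma 4 shows that null steps and violations both raise the merit function, which is bounded by (8). What remains is to bound the losses $\rho|\gamma|$, and to pass from the mean violation to the individual ones.

**Theorem 7** *Under* (2), *and whichever certified solutions are used, a stage performs at most $8K$ iterations and solves* (3) *with tolerance $\varepsilon$.*

**Proof.** If $\|x-\tilde x\|\le D/\sqrt K$, then Lemma 2 ii) and (15) give

$$f_i^\lambda(x)-c_i^\lambda(x)\le\Delta_0K^{-(1+3\nu)/2}\le\rho.$$

Hence $\|x-\tilde x\|^2>D^2/K$ at every null step.

Consider any number of completed iterations, of which $N_0$ are null steps. Below, sums of $e_i$ or $\bar e$ run over the serious steps, of which there are at most $3K$. Sums of $|\gamma|$ run over all the iterations. Initially $\zeta\ge0$, so Lemma 4 and (8) give

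$$\frac{5D^2}{12K}N_0+Q\sum\bar e-2\rho\sum|\gamma|\le\frac{D^2}2+6K\delta=D^2.\tag{18}$$

The total weight $|\beta|$ starts at zero and never exceeds $Q$. Aggregation increases it by $|\gamma|$, and Step 5 decreases it by at most $(1-\theta)Q\le Q\bar e/(4\rho)$. Therefore

$$\sum|\gamma|\le Q+\frac Q{4\rho}\sum\bar e.$$

Substituting in (18),

$$\frac{5D^2}{12K}N_0+\frac Q2\sum\bar e\le D^2+2\rho Q.\tag{19}$$

Since $2\rho Q=D^2/\mu\le D^2$, we get $N_0<5K$. This proves the bound on the iterations.

Fix a component $i$. By Step 5,

$$1\ge p_i=\frac1m\prod\frac{1+e_i/(4\rho)}{1+\bar e/(4\rho)}.$$

We have $e_i\le\rho$, and $\frac45t\le\ln(1+t)\le t$ for $t\in[0,\frac14]$. Taking logarithms and using (19),

$$\sum e_i\le5\rho\ln m+\frac54\sum\bar e\le5\rho\mu+\frac{5D^2}{2Q}=2K\varepsilon.$$

If the stage returns $\bar z$, then $\bar z\in Z$ by convexity, and Lemma 2 iii) gives

$$4K\,[f_i(\bar x)-\bar v_i]\le2K\varepsilon+\sum e_i\le4K\varepsilon.$$

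Otherwise $Z_{\mathcal B}$ has become empty, and (3) is infeasible. ■

### 5.1 Efficiency estimates

**Theorem 8** *For every closed convex monotone $Z$, problem* (3) *can be solved with tolerance $\varepsilon$ by a randomized algorithm whose answer is always correct. The expected number of calls is*

$$O\big(m(\mu R)^{2/3}+R^2\big)\quad\text{under (L)},$$

$$O\Big(\big(m(\mu R)^{1/3}+\sqrt{mR}\big)\ln(2\mu R)\Big)\quad\text{under (S)}.$$

*The same holds for solving* (1) *to accuracy $\varepsilon$, for every outer function $h$ as in Section 1.*

**Proof.** Apart from Step 2, a stage uses $O(mK)$ calls. Under (L), (15) gives $Q^2L^2/\delta=75R^2/K$. By Theorem 7 and Lemma 5, a stage therefore costs $O(mK+R^2)$ expected calls.

Under (S) we have $K\sqrt S=\sqrt{5\Delta_0/\varepsilon}$. By Lemma 6, a stage costs $O((mK+\sqrt{mR})\ln(2K))$ expected calls.

Start from any point of $Z_{\mathcal B}$, and run stages with tolerances $\Delta_0/2,\Delta_0/4,\dots$ until the required tolerance is reached. The costs sum geometrically. Lemma 1 gives the statement for (1). ■

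We compare this with the known lower bounds for randomized methods. In all of them $X$ is a ball, $R$ exceeds an absolute constant, and $n$ is large enough.

- Under (L), $\Omega(R^2)$ calls are necessary even if all the components coincide [13, 18].
- For the maximum, $\Omega(mR^{2/3})$ calls are necessary under (L), and $\Omega(mR^{1/3})$ under (S) [7].
- For the average, $\Omega(\sqrt{mR})$ calls are necessary under (S) [23, Theorem 7].

Thus, in the worst case over $h$, the first estimate is optimal up to the factor $\mu^{2/3}$ in one term. The second is optimal up to logarithmic factors.

Theorem 8 also applies to constrained problems. For instance, suppose that $\min\{f_1(x):x\in X,\ f_i(x)\le0\text{ for }i\ge2\}$ is feasible and that (L) holds. Bisection on the value of $f_1$ yields an $\varepsilon$-feasible and $\varepsilon$-optimal point after $O(\ln(2R))$ instances of (3). No Slater point or bound on the multipliers is needed.

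### 5.2 Alternative norms

Under (L), the arguments use little of the Euclidean structure. Let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$, and assume the following.

- The subgradients satisfy $\|g_i(x)\|_*\le L$ on $X$.
- A known continuous function $\omega:X\to[0,D^2/2]$ is 1-strongly convex for $\|\cdot\|$, and $x_0$ is its minimizer.
- For a known $\kappa\ge1$, all finite martingale difference sequences satisfy $\mathbb E\|\sum_t\xi_t\|_*^2\le\kappa\sum_t\mathbb E\|\xi_t\|_*^2$.

**Corollary 9** *Under these assumptions, with $R=LD/\varepsilon$, problems* (1) *and* (3) *can be solved in $O(m(\mu R)^{2/3}+\kappa R^2)$ expected calls.*

**Proof.** Inequality (6) remains valid, and it gives $\|x-x_0\|\le D$ on $X$. Inequality (2) holds with $\nu=0$ and $H=2L$. Measure all slopes in the dual norm. The only change in the proofs is a factor $\kappa$ in (17), which is compensated by taking $T=\lceil28\kappa G^2/\delta\rceil$. ■

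For example, on the unit simplex with the $\ell_1$ norm and the entropy, $D^2=2\ln n$ and $\kappa=O(\ln n)$ [15].

## 6 A deterministic variant

We return to the Euclidean case (L). Sampling is no longer available, and we use upper models instead. As in [4], a center is a convex combination of evaluated points and is not itself evaluated. As in [22], the upper models are kept for each component separately. Each $f_i$ thus has its own center, and a merit function will force all these centers to agree.

After translating and scaling, assume $x_0=0$, $f(0)=0$ and $L=D=1$. Add the valid inequalities $v_i\le1$ to $Z_{\mathcal B}$. For $z\in Z_{\mathcal B}$, the point $\pi_iz=(x,v_i)\in\mathbb R^{n+1}$ then lies in the product of the unit ball and $[-1,1]$.

Given vectors $b_i\in\mathbb R^{n+1}$ and diagonal matrices $C_i$ with entries in $[0,1]$, let

$$\Psi(z)=\frac1m\sum_i\Big(\|\pi_iz\|^2-\tfrac12\|b_i-C_i\pi_iz\|^2\Big).$$

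Then $\Psi\le2$ on $Z_{\mathcal B}$, and $\Psi-\frac12\|x\|^2$ is convex. The merit is the minimum of $\Psi$ on $Z_{\mathcal B}$. The next lemma allows the $C_i$ to be changed without any loss of merit.

**Lemma 10** *Let $C_i'$ be diagonal matrices with entries in $[0,1]$. One master problem yields $z\in Z_{\mathcal B}$ with the following property. If $\Psi'$ is defined by the $C_i'$ and by*

$$b_i'=b_i+(C_i'-C_i)\pi_iz,\tag{20}$$

*then $z$ minimizes $\Psi'$ on $Z_{\mathcal B}$, and $\Psi'(z)=\Psi(z)$.*

**Proof.** Let $z$ minimize on $Z_{\mathcal B}$ the convex quadratic

$$\Theta(u)=\frac1m\sum_i\Big(\|\pi_iu\|^2+\langle C_i'b_i,\pi_iu\rangle-\tfrac12\langle\pi_iu,C_i'C_i\pi_iu\rangle\Big).$$

By (20), $b_i'-C_i'\pi_iz=b_i-C_i\pi_iz$. Hence $\Psi'(z)=\Psi(z)$ and

$$\nabla\Psi'(z)=\frac1m\sum_i\pi_i^\top\big(2\pi_iz+C_i'(b_i-C_i\pi_iz)\big)=\nabla\Theta(z).$$

So $z$ satisfies the optimality condition for the convex function $\Psi'$. ■

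We call this operation an *update*, and say that it *produces* $z$. The points produced imitate a bounded martingale, in the spirit of the correspondence in [20].

The algorithm runs a clock $s$ from 0 to 1. Component $i$ is next visited at time $W_i$. It has an integer level $j_i$ and a damping factor $\theta_i\in(0,1]$. We put $\eta=\varepsilon/15$, and $t_i$ always denotes $\eta/j_i^3$.

> **0.** Set $s=0$ and $\bar z=0$. For all $i$ set $W_i=0$, $b_i=0$, $C_i=0$, $j_i=1$, $\theta_i=1$.
>
> **1.** Choose $i$ with the smallest $W_i$. Set $\tau=W_i-s$ and then $s=W_i$. Update all the matrices to $C_l=((W_l-s)/t_l)I$, producing $z$. Add $\tau z$ to $\bar z$. If $s=1$, return $\bar z$.
>
> **2.** If $\|b_i\|\ge j_i$, set $b_i=0$ and increase $j_i$ by one (*reset*).
>
> **3.** Set $w=\min\{\theta_it_i,1-s\}$ and $W_i=s+w$. Update the first $n$ diagonal entries of $C_i$ to $w/t_i$, producing $(x,v)$.
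>
> **4.** Add the linearization of $f_i$ at $x$ to the bundle. Update the last diagonal entry of $C_i$ to $w/t_i$, producing $(x',v')$.
>
> **5.** With $d=\|x'-x\|$, replace $\theta_i$ by $\min\{1,\theta_i(1+(\eta-d)/4)\}$. Go to 1.

Since $0\le W_l-s\le t_l$, all the updates are admissible. Steps 2 and 5 shorten the interval between visits for the components that cause trouble. This is what controls every component without a factor $\ln m$.

**Theorem 11** *Under* (L), *this deterministic algorithm solves* (3) *with tolerance $\varepsilon$ in $O(mR+R^2)$ calls, for every closed convex monotone $Z$. The same estimate holds for* (1), *for every outer function $h$ as in Section 1.*

**Proof.** *The merit.* By Lemma 10 and (6), an update raises the merit by at least half the squared distance between the $x$-part of the point it produces and that of the previous one. This remains true if a cut was added in between. At Step 2 we have $C_i=0$, so a reset adds the constant $\|b_i\|^2/(2m)$ to $\Psi$. The merit starts nonnegative and never exceeds 2. Hence at all times

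$$\sum_{\text{calls}}d^2+\frac1m\sum_i\sum_{j<j_i}j^2\le4.\tag{21}$$

Since $(j+1)^3-j^3\le7j^2$, it follows that $\sum_ij_i^3\le29m$.

*The number of calls.* Suppose a call of $i$ ends with $\theta_i=1$. Then the next call of $i$, unless it is the last, has $w=t_i$. The weights $w$ of one component sum to at most 1. So component $i$ has at most $j_i^3/\eta+2$ such calls, and there are at most $29m/\eta+2m$ in all.

Let $N'$ be the number of calls that end with $\theta_i<1$. For each component these calls form maximal runs, and each run starts from $\theta_i=1$. Along a run, the product of the factors $1+(\eta-d)/4$ is less than 1. Using $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, together with $d\le2$ and $\eta\le1$, we have

$$16\ln\big(1+(\eta-d)/4\big)\ge4(\eta-d)-(\eta-d)^2\ge3\eta-6d.$$

Summing over these calls, and using Cauchy–Schwarz and (21),

$$\eta N'/2\le\sum d\le2\sqrt{N'}.$$

Thus $N'\le16/\eta^2$. The algorithm therefore stops after $O(m/\eta+1/\eta^2)$ calls.

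*The centers agree.* Suppose that $\bar z$ is returned. It is a convex combination of points of $Z$, so it lies in $Z$. Fix $i$. From now on, sums involving $w$ run over the calls of this component, so $\sum w=1$.

By (20), Steps 3 and 4 together add $w\,(x,v_i')$ to $t_ib_i$. Every execution of Step 1 subtracts $\tau\pi_iz$ from it. Between one visit to $i$ and the next, or the end, the values of $\tau$ sum to $w\le t_i$. So in that period $b_i$ changes by at most $2\sqrt2<3$ in norm.

After Step 2 we have $\|b_i\|<j_i$. Hence $\|b_i\|\le j_i+3$ just before every reset and at termination. Adding the contributions of all levels,

$$\Big\|\sum w\,(x,v_i')-(\bar x,\bar v_i)\Big\|\le\eta\sum_{j\ge1}\frac{j+3}{j^3}<5.3\,\eta.\tag{22}$$

*The upper model.* The cut of Step 4 gives $f_i(x)\le v_i'+d$. At every call of $i$ except the last, $w=\theta_it_i$. With $\theta_i^+$ the value after Step 5, this gives

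$$w(d-\eta)\le4t_i(\theta_i-\theta_i^+).$$

The value $t_i$ is nonincreasing and at most $\eta$, and $\theta_i$ starts at 1. By summation by parts, the right-hand sides sum to at most $4\eta$. The last call has $wd\le2\eta$. Hence $\sum wd\le7\eta$.

Finally, convexity, Lipschitz continuity and (22) give

$$f_i(\bar x)\le\sum wf_i(x)+\Big\|\bar x-\sum wx\Big\|\le\bar v_i+7\eta+5.3\sqrt2\,\eta\le\bar v_i+\varepsilon.$$

Undoing the scaling gives $\eta=1/(15R)$. Lemma 1 gives the statement for (1). ■

This estimate is optimal up to a constant in high dimension. Woodworth and Srebro [23, Theorem 1] prove that, for $m\ge2$ and $R>12$, every deterministic method needs $\Omega(mR)$ calls for the average. Their hard components are nonnegative and have a common zero, so the bound also holds for the maximum. The term $R^2$ is necessary by [18].

## 7 Conclusions and Future Research

We have determined the dimension-free oracle complexity of monotone convex compositions, in the worst case over the outer function. For deterministic methods and Lipschitz components it is $\Theta(mR+R^2)$. For randomized methods it is, up to logarithmic factors, $mR^{2/3}+R^2$ for Lipschitz components and $mR^{1/3}+\sqrt{mR}$ for smooth ones. In particular, for Lipschitz components no outer function is harder than the maximum by more than a factor $O(\mu^{2/3})$. Fractional steps and upper models, proposed in [4] for a single function, thus lead to polynomial savings when there are many oracles.

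Several questions remain. We do not know whether the logarithmic factors in Theorem 8 are necessary. Our estimates concern oracle calls only: the methods keep a growing bundle, solve master problems exactly, and have not been tested numerically. Bounds on the arithmetic work for structured outer functions would be useful, as would rules that do not require $L$ or $M$. Finally, the lower bounds concern particular outer functions, and it would be interesting to identify the complexity of each individual $h$.
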